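# How far can a verification budget be stretched? Allocation with spot checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal assigns $m$ identical objects to $n$ agents without transfers and has a limited capacity for verification. Erlanson and Kleiner (2024) solve this problem when each check reveals an agent's entire type. We ask how much better the principal can do when a type is the sum of $d$ i.i.d. bounded entries that can be checked separately. Let $n$ and $d$ grow, with $m/n$ converging to a number in $(0,1)$. Verifying whole types then takes order $md$ entry checks to secure any fixed share of the first-best gain over a lottery. With spot checks, securing a share $1-\varepsilon$ takes $(\frac14+o(1))K^*\ln^2(1/\varepsilon)$ checks as $\varepsilon\to0$, where $K^*$ is explicit and of order $m\sqrt d$. No Bayesian mechanism manages with fewer, and a dominant-strategy mechanism attains the bound. When instead $n/m\to\infty$, we determine the optimal gain up to a factor $1+o(1)$, uniformly in $d$ and in the capacity.

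*Keywords*: Verification; Multidimensional Evidence; Allocation without Transfers

*JEL classification*: D82

## 1 Introduction

We consider a principal who must choose $m$ out of $n$ applicants and can verify only part of what they tell her. Every applicant wants to be chosen, and money cannot be used. Erlanson and Kleiner (2024) find the optimal mechanism when she can verify $k<m$ applicants completely. Their merit-with-guarantee rule cannot be beaten within their model. We study how far it can be beaten when the same verification effort may be divided differently.

The question is suggested by their leading application, a points system for work permits. An applicant's score adds up many claims about degrees, jobs and skills, and each claim can be confirmed on its own. If a file has $d$ entries, a staff that can verify $k$ files can verify $K=kd$ entries. It could instead sample a few entries from every winner's file. The difficulty is that an applicant can then falsify a small part of his file and hope that it is not sampled.

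We assume that entries are i.i.d. draws from a fixed distribution on $[0,1]$ with mean $\mu$ and variance $\sigma^2$. Performance is measured by the principal's gain over a pure lottery, and $W^{FB}$ denotes the gain under complete information. The natural unit of capacity turns out to be
$$K^*:=\frac{\mu}{\sigma^2}\,W^{FB}.$$

Our first result concerns long files and large markets in which a fixed fraction of applicants is served. Here $K^*$ is of order $m\sqrt d$. With capacity $\kappa K^*$, a principal who verifies whole files obtains a vanishing share of $W^{FB}$. With spot checks, the share she loses is
$$\exp\big(-(2+o(1))\sqrt\kappa\,\big)\qquad\text{as }\kappa\to\infty,$$
and no mechanism loses less. The constant $2$ depends neither on the distribution of entries nor on the fraction served. The bound is attained by accepting all scores above a cutoff and accepting lower scores with a probability that falls like the inverse square of the shortfall.

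Our second result concerns selective markets, in which $n/m$ is large. There we find the asymptotically optimal gain for every capacity and every file length. It is attained by a weighted lottery that puts a floor under each entry, in place of the guarantee that Erlanson and Kleiner give to each agent. If $d$ is also large relative to $\ln(n/m)$, there is a sharp threshold: capacity $\kappa K^*$ yields a share of $W^{FB}$ tending to one if and only if $\kappa\ge1$.

The two results rest on different incentive constraints. In selective markets, lies about a single entry already give a tight bound. When a fixed fraction is served, that bound would permit the first best at $\kappa=1$. The true obstacle there consists of lies about order $\sqrt d$ entries, which must be deterred at many scales at once.

### 1.1 Related Literature

Allocation with verification and without transfers goes back to Ben-Porath, Dekel and Lipman (2014), who attach a cost to each check. Erlanson and Kleiner (2024) replace the cost by a capacity. Taori (2026) studies their constraint with sequential arrivals, and Hu and Li (2026) study costly verification with objects of different qualities. In all of these papers a check reveals the whole type. Our bound for selective markets applies, entry by entry, the mean-preserving floor of Ben-Porath, Dekel and Lipman, which Hu and Li generalize.

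Checks of single characteristics appear in Glazer and Rubinstein (2004) and Carroll and Egorov (2019). Both consider one sender and one check. From Carroll and Egorov we take the idea of checking a coordinate with probability proportional to its reported size. Our question is how many checks are needed when many agents compete.

Technically, the closest work is Fotakis, Tzamos and Zampetakis (2015). They choose among $M$ public outcomes and verify a few voters. They obtain a $(1-\varepsilon)$-approximation of welfare with $O(\varepsilon^{-2}\ln M)$ checks, or $O(\varepsilon^{-1}\ln M)$ under approximate truthfulness, and show that $\Omega(\ln M)$ checks are needed in the worst case. Our ticket mechanism uses their device of drawing one monomial of a weight and verifying its factors. Their lower bound, like our Proposition 2, uses one-coordinate deviations. In our setting a single agent controls all coordinates of a file. This leads to the squared-logarithm lower bound, which to our knowledge has no earlier counterpart.

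Section 2 sets up the model, and Section 3 states the results. Section 4 explains the lower bound, and Section 5 concludes. Proofs are in the appendix.

## 2 Model and preliminaries

There are $n$ agents and $m<n$ identical objects. Agent $i$ privately knows his *file* $x_i=(x_{i1},\dots,x_{id})$. All entries are independent copies of a random variable $X$ with distribution $G$ on $[0,1]$. We normalize $G$ so that $0$ and $1$ lie in its support, and we hold it fixed throughout. The principal receives $t_i=\sum_jx_{ij}$ if agent $i$ gets an object. Each agent can use one object and maximizes his probability of getting it.

The principal commits to a mechanism. It collects messages, checks at most $K$ entries, and assigns at most $m$ objects. A check reveals one entry of one file. Checks may be random and adaptive, and messages are unrestricted. We assume $1\le K\le md$.

The *gain* of a mechanism is the principal's expected payoff minus $md\mu$, her payoff from a lottery. We compare three quantities:

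- $W$ is the supremum of the gain over all mechanisms and Bayes–Nash equilibria.
- $W^{file}$ is the same supremum when checks must be spent on at most $k=\lfloor K/d\rfloor$ whole files.
- $W^{FB}$ is the gain from always serving the $m$ highest types.

When $G$ has a positive density, $W^{file}$ is the value of the problem solved by Erlanson and Kleiner, up to rescaling and subtracting the lottery payoff.

Fix a mechanism and an equilibrium. Let $P_i(x)$ be the probability that agent $i$ wins when his file is $x$. Our impossibility results use only the following consequence of equilibrium.

**Lemma 1.** *For all files $x$ and $y$,*
$$P_i(x)\ \ge\ \Pr\big(i\text{ wins and none of his entries }j\text{ with }x_j\ne y_j\text{ is checked}\ \big|\ x_i=y\big).$$

We write $Z=(t_i-d\mu)/(\sigma\sqrt d)$ for the standardized type and $Z_\infty$ for a standard normal variable. Its density is $\phi$, and $z_\alpha$ solves $\Pr(Z_\infty>z_\alpha)=\alpha$. Let $L=\ln(n/m)$. We consider two kinds of sequences of problems:

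- *Proportional markets*: $n,d\to\infty$, at any relative speed, and $m/n\to\alpha\in(0,1)$.
- *Selective markets with long files*: $L\to\infty$ and $L/d\to0$.

For $\tau\in[0,1]$, let $\sigma_\tau$ be the standard deviation of $\max\{X,\tau\}$. Let $W^{FB}_\tau$ be the first-best gain over a lottery when every entry $x$ is replaced by $\max\{x,\tau\}$. Thus $W_0^{FB}=W^{FB}$.

**Lemma 2.** *Uniformly in $\tau$, we have $W^{FB}_\tau/(n\sqrt d)\to\sigma_\tau\phi(z_\alpha)$ in proportional markets, and $W_\tau^{FB}/(m\sqrt{2dL})\to\sigma_\tau$ in selective markets with long files.*

In the two regimes we therefore have, respectively,
$$K^*\sim\frac\mu\sigma\,\phi(z_\alpha)\,n\sqrt d\qquad\text{and}\qquad K^*\sim\frac\mu\sigma\,m\sqrt{2dL}.$$
In both cases $K^*=o(md)$. At such capacities, verifying whole files achieves almost nothing.

**Proposition 1.** *In either regime, $K=o(md)$ implies $W^{file}/W^{FB}\to0$.*

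## 3 The value of spot checks

### 3.1 Finding the cost of approaching the first best

We begin with a mechanism for proportional markets. A sharp cutoff is expensive to enforce, because an agent just below it needs only a tiny lie. We therefore smooth it. For $h>0$, let
$$P(z)=\Big(1+\frac{(\zeta-z)^+}{h}\Big)^{-2},\qquad
\rho(z)=\begin{cases}\dfrac{2}{h+\zeta-z}&\text{if }z\le\zeta,\\[2ex] \dfrac{2\ln(1+(z-\zeta)/h)}{z-\zeta}&\text{if }z>\zeta,\end{cases}$$
where $\zeta$ is chosen so that $\mathbb E P(Z_\infty)=\alpha$. The function $\rho$ is continuous and at most $2/h$.

**Definition 1.** The *soft-cutoff mechanism* screens the agents one at a time. Suppose an agent reports a file $y$ with total $t'$ and standardized total $z'$. He is provisionally accepted with probability $P(z')$. In that case the principal makes $\lceil\rho(z')t'/(\sigma\sqrt d)\rceil$ independent draws, each selecting entry $j$ with probability $y_j/t'$. He gets an object if all selected entries were reported truthfully.

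Screening stops when no objects remain, when as many objects as agents remain, or when fewer than $\lceil2\sqrt d/(h\sigma)\rceil$ checks remain. Any remaining objects are then assigned at random among the unscreened agents.

Our main result is a lower bound on the loss of every mechanism, together with the fact that this mechanism matches it.

**Theorem 1.** *Fix $G$, $\alpha\in(0,1)$ and $\gamma\in(0,1)$. There is $\kappa_0$ with the following property. Along any sequence of proportional markets with $K/K^*\to\kappa\in[\kappa_0,\infty)$, eventually*
$$e^{-(2+\gamma)\sqrt\kappa}\ \le\ 1-\frac{W}{W^{FB}}\ \le\ e^{-(2-\gamma)\sqrt\kappa}.$$
*The upper bound is achieved by a soft-cutoff mechanism, in which truthful reporting is a dominant strategy.*

Equivalently, the capacity needed for a limiting share $1-\varepsilon$ is $(\frac14+o(1))K^*\ln^2(1/\varepsilon)$ as $\varepsilon\to0$. Since $W$ increases with $K$, no fixed multiple of $K^*$ attains the first best in the limit. By Proposition 1, dividing checks reduces the capacity needed for a given small loss by a factor of order $\sqrt d$. By Theorem 1, it cannot reduce it by more.

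### 3.2 Finding the optimal gain in selective markets

Let $D(\tau)=\mathbb E(\tau-X)^+$. Lies about one entry give a bound that holds in every finite problem.

**Proposition 2.** *For all $n,m,d$ and $K$,*
$$W\ \le\ \overline W:=\min_{\tau\in[0,1]}\big\{K\,D(\tau)+W_\tau^{FB}\big\}.$$

The bound separates two sources of gain. Information about entries above $\tau$ is treated as free. Distinguishing among values below $\tau$ requires checks, and each check earns at most $D(\tau)$.

To attain this bound, call $v:[0,1]\to[0,\infty)$ a *tilt* if it is nondecreasing and $\mathbb Ev(X)=1$.

**Definition 2.** A *ticket mechanism* forms $m$ groups of $\lfloor n/m\rfloor$ agents and gives each group one object and a share of the checks. A group with $r$ checks uses a tilt $v$ and weights $\pi(J)\ge0$ on sets $J$ of at most $r$ entries. An agent who reports $y$ holds, for each $J$, a ticket of weight
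$$\pi(J)\prod_{j\in J}v(y_j).$$
One ticket in the group is drawn with probability proportional to its weight. Its owner gets the object if his entries in $J$ are confirmed. If all weights are zero, the object is assigned uniformly at random within the group.

**Theorem 2.** *Truthful reporting is a dominant strategy in every ticket mechanism. For every $G$ and $\varepsilon>0$ there is $N_0$ such that, whenever $n/m\ge N_0$, for all $d\ge1$ and $1\le K\le md$, some ticket mechanism has gain at least $(1-\varepsilon)\overline W$.*

When there are many checks per object, the construction starts from the weight $\exp(\theta\sum_j\max\{y_j,\tau\})$ for each agent, for suitable $\theta$ and $\tau$. Reports below the floor $\tau$ are treated alike and are never checked.

For long files, the optimal gain has a closed form.

**Corollary 1.** *In selective markets with long files, if $K/K^*\to\kappa\in(0,\infty)$, then*
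$$\frac{W}{W^{FB}}\ \longrightarrow\ \min_{\tau\in[0,1]}\Big\{\frac{\kappa\mu D(\tau)}{\sigma^2}+\frac{\sigma_\tau}{\sigma}\Big\}.$$
*This limit equals one if and only if $\kappa\ge1$.*

**Example 1.** Suppose each entry is $0$ or $1$ with equal probability. Then $D(\tau)=\tau/2$ and $\sigma_\tau=(1-\tau)/2$, so the limit in Corollary 1 is $\min\{\kappa,1\}$. The gain rises linearly in the capacity until there are $\sqrt{2d\ln(n/m)}$ checks per winner, and further checks add nothing to first order. If instead one applicant in ten is served, then $K^*\approx1.75\,m\sqrt d$, and a positive loss remains at every multiple of $K^*$.

**Remark 1.** Long files are essential for an improvement in selective markets. Let $d$ be fixed, $K=kd$ and $n/m\to\infty$. Give $m-k$ objects to randomly chosen agents, and verify and serve the $k$ highest reports among the others. The gain is $(1-o(1))K(1-\mu)$, which matches Proposition 2 at $\tau=1$. In this case the optimal whole-file mechanism remains asymptotically optimal even when checks can be divided.

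## 4 Why the squared logarithm is unavoidable

This section is informal. The full argument is in Appendix A.3.

Consider a winner whose type lies $\delta$ standard deviations above the efficient cutoff. Replace about $\delta\sigma\sqrt d/\mu$ of his entries, chosen at random, by values near zero. The resulting file lies below the cutoff, and its owner could claim to have the original file. If the principal checks $R$ entries, she misses all the false ones with probability about $\exp(-R\delta\sigma/(\mu\sqrt d))$. Since the false entries were chosen at random, it does not matter which entries she checks.

A mechanism that loses only a share $\varepsilon$ must serve almost all types at distance $\delta\gg\sqrt\varepsilon$ above the cutoff. It can serve types at a comparable distance below the cutoff with probability at most about $\varepsilon/\delta^2$. Deterring the lie therefore requires
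$$R\ \gtrsim\ \frac{\mu\sqrt d}{\sigma}\cdot\frac{\ln(\delta^2/\varepsilon)}{\delta}.$$
Different values of $\delta$ concern different winners, so these requirements add up:
$$K\ \gtrsim\ n\phi(z_\alpha)\frac{\mu\sqrt d}\sigma\int_{\sqrt\varepsilon}^1\frac{\ln(\delta^2/\varepsilon)}{\delta}\,\mathrm d\delta\ \approx\ \frac{K^*}4\ln^2\frac1\varepsilon .$$
The probability $\varepsilon/\delta^2$ also explains the inverse square in Definition 1.

The proof must deal with one complication. A mechanism can condition on more than the total, and the altered files have unusually many low entries. The principal might therefore favor exactly these files. We use Hölder's inequality to show that they resemble ordinary files too closely for this to change the leading constant.

## 5 Conclusion

For additive scores with i.i.d. entries, spot checks reduce the capacity needed in large proportional markets from order $md$ to order $m\sqrt d$. We have determined the leading constant in the cost of approaching the first best there, and the whole trade-off between capacity and gain in selective markets. At this level of precision, dominant-strategy mechanisms do as well as Bayesian ones.

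Our optimality results are asymptotic. We do not find the exact optimum for fixed $n$ and $d>1$, and the proof of Theorem 2 needs $\ln(n/m)$ to be large. The optimal gain in proportional markets at moderate $\kappa$ remains open, as does the case of correlated entries.

## A Appendix

### A.1 Incentive constraints

*Proof of Lemma 1.* An agent with file $x$ can follow the equilibrium strategy of file $y$. Fix the other files, which are independent of his own, and fix all randomization. Play then proceeds exactly as if his file were $y$, until an entry with $x_j\ne y_j$ is checked. The deviation therefore wins with at least the stated probability, and it cannot be profitable. ∎

*Proof of Proposition 2.* Let $A_{ij}(y)$ be the probability that entry $j$ of agent $i$ is checked when his file is $y$. Draw $x\sim G^d$, and obtain $y$ by redrawing entry $j$ independently. Lemma 1 gives $P_i(x)\ge P_i(y)-A_{ij}(y)$. Since $y\sim G^d$ is independent of $x_j$,
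$$\mathbb E[(\tau-x_j)^+P_i(x)]\ge D(\tau)\,(\mathbb EP_i-\mathbb EA_{ij}).$$
Now use $x=\max\{x,\tau\}-(\tau-x)^+$ and $\sum_{i,j}\mathbb EA_{ij}\le K$. The principal's payoff is at most
$$KD(\tau)+\sum_i\mathbb E\Big[P_i(x_i)\sum_j\big(\max\{x_{ij},\tau\}-D(\tau)\big)\Big].$$
The modified entries are nonnegative and have mean $\mu$. The last sum is therefore at most $md\mu+W_\tau^{FB}$. ∎

### A.2 The benchmarks

Let $S_1,\dots,S_n$ each be a sum of $d$ independent copies of a bounded variable $Y$. For $\theta>0$, Jensen's inequality gives
$$\mathbb E[\text{sum of the }m\text{ largest }S_i]\ \le\ \frac m\theta\ln\Big(\frac1m\sum_i\mathbb Ee^{\theta S_i}\Big)=\frac m\theta\big(L+d\ln\mathbb Ee^{\theta Y}\big).\tag{1}$$

*Proof of Lemma 2.* The sum of the $m$ largest coordinates is subadditive. The difference $\max\{X,\tau\}-\max\{X,\tau'\}$ has range at most $|\tau-\tau'|$. Hence (1) and Hoeffding's lemma give
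$$|W_\tau^{FB}-W_{\tau'}^{FB}|\le m|\tau-\tau'|\sqrt{dL/2}.$$
It therefore suffices to prove convergence for fixed $\tau<1$, where $\sigma_\tau>0$. Let $S_i$ be the centered sums of the modified entries.

In proportional markets, let $F_n$ be the empirical distribution function of the $S_i/(\sigma_\tau\sqrt d)$, and let $\Phi$ be the normal one. By the central limit theorem and Chebyshev's inequality, $\mathbb E|F_n(z)-\Phi(z)|$ tends to zero and is at most $\min\{1,2/z^2\}$. Thus $\mathbb E\int_0^1|F_n^{-1}-\Phi^{-1}|=\mathbb E\int|F_n-\Phi|\to0$. It follows that $\mathbb E\int_{1-m/n}^1F_n^{-1}\to\phi(z_\alpha)$, as claimed.

In selective markets with long files, the upper bound follows from (1) with $\theta=\sqrt{2L/d}/\sigma_\tau\to0$. For the lower bound we use the moderate deviation principle (Dembo and Zeitouni 1998, Theorem 3.7.1). It gives $\ln\Pr(S_1>s\sigma_\tau\sqrt d)\sim-s^2/2$ whenever $s\to\infty$ and $s=o(\sqrt d)$. For any $\eta\in(0,1)$, the maximum of $\lfloor n/m\rfloor$ such sums therefore exceeds $(1-\eta)\sigma_\tau\sqrt{2dL}$ with probability tending to one. Its negative part has mean at most $\mathbb E|S_1|\le\sqrt d$. Selecting the maximum in each of $m$ disjoint groups completes the proof. ∎

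*Proof of Proposition 1.* Let $\Delta_i=P_i-\inf P_i\in[0,1]$. By Lemma 1, $\Delta_i(y)$ is at most the probability that agent $i$ is checked when his file is $y$. Hence $\sum_i\mathbb E\Delta_i\le k$. For any $s\ge0$, the gain is at most
$$\sum_i\mathbb E[(t_i-d\mu)\Delta_i]\ \le\ ks+n\mathbb E(t_1-d\mu-s)^+\ \le\ ks+n\sqrt d\,e^{-2s^2/d},$$
by Hoeffding's inequality. If $k=0$, the gain is at most zero. Otherwise, take $s=\sqrt{d\ln(n/k)}$ to obtain
$$W^{file}\le k\sqrt d\,\big(1+\sqrt{L+\ln(m/k)}\big).$$
By Lemma 2, this is $o(W^{FB})$ when $k/m\to0$. ∎

### A.3 Proof of Theorem 1: the lower bound on the loss

Let $c=\mu\phi(z_\alpha)/\sigma$, so that $K/(n\sqrt d)\to c\kappa$. Set $\lambda=(2+\gamma)\sqrt\kappa$ and $\varepsilon=e^{-\lambda}$. Suppose that $W\ge(1-\varepsilon)W^{FB}$ along a subsequence, and choose mechanisms with gain at least $(1-2\varepsilon)W^{FB}$. We derive a contradiction for large $\kappa$.

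Select an agent uniformly at random. Let $\bar P(x)$ be his winning probability given his file $x$, and let $R$ be the number of his distinct entries that are checked. Then $\mathbb ER\le K/n$. Write $U(x)=Z(x)-z_\alpha$.

*Step 1: Mistakes are rare.* Let $\Lambda=\mathbb E\big[|U|\cdot|\bar P-\mathbf 1_{U>0}|\big]$. The gain divided by $n\sigma\sqrt d$ equals
$$\mathbb EU^++\frac mnz_\alpha-\Lambda-\Big(\frac mn-\mathbb E\bar P\Big)\Big(z_\alpha+\frac{\mu\sqrt d}\sigma\Big).$$
The last product is eventually nonnegative, and the first two terms together converge to $\phi(z_\alpha)$. By Lemma 2, $\limsup\Lambda\le2\varepsilon\phi(z_\alpha)<\varepsilon$. Thus eventually
$$\Lambda\le\varepsilon.\tag{2}$$

*Step 2: A random lie.* Fix $0<\eta<\min\{\mu,1/2\}$. The constants $C_1,C_2,\dots$ below depend only on $\eta$, $G$ and $\alpha$. Let $G_0$ be $G$ conditioned on $[0,\eta]$. It has mean $\mu_0\le\eta$ and a bounded density $g_0$ with respect to $G$.

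Fix $\delta\in(0,\eta]$ and put
$$\beta=\frac{(1+3\eta)\delta\sigma}{\mu-\mu_0},\qquad b=\frac\beta{\sqrt d}.$$
Draw a file $y\sim G^d$ for the selected agent, and let the equilibrium be played. Independently of this play, mark each entry with probability $b$. Obtain $x$ from $y$ by redrawing the marked entries from $G_0$.

Then $U(x)-U(y)$ has mean $-(1+3\eta)\delta$ and variance at most $b/\sigma^2\to0$. Define
$$E_\delta=\{\delta<U\le(1+\eta)\delta\},\qquad E'_\delta=\{U\le-\eta\delta\}.$$
It follows that $\Pr(y\in E_\delta,\ x\notin E'_\delta)\to0$. Given the play, no checked entry is marked with probability $(1-b)^R$. Lemma 1 therefore implies
$$\mathbb E\big[\bar P(x)\mathbf 1_{x\in E'_\delta}\big]\ \ge\ \mathbb E\big[\mathbf 1_{\text{win},\ y\in E_\delta}(1-b)^R\big]-o(1).\tag{3}$$

*Step 3: The altered file rarely wins.* The law of $x$ has density $\ell=\prod_j(1+b(g_0(x_j)-1))$ with respect to $G^d$. Since $g_0-1$ is bounded and has mean zero, Taylor's theorem gives
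$$\mathbb E_{G^d}[\ell^{1/\eta}]\le(1+C_1b^2)^d\le C_2.$$
By (2), $\mathbb E_{G^d}[\bar P\mathbf 1_{E_\delta'}]\le\varepsilon/(\eta\delta)$. By Hölder's inequality and $\bar P\le1$, the left side of (3) is at most $C_3(\varepsilon/\delta)^{1-\eta}$.

*Step 4: Checks at one scale.* Let $q_\delta=\Pr(\text{win},\ y\in E_\delta)$, and let $R_\delta$ be the mean of $R$ conditional on this event. Let $\phi_\eta$ be the minimum of $\phi$ on $[z_\alpha,z_\alpha+2\eta]$. By (2), $q_\delta\ge\Pr(y\in E_\delta)-\varepsilon/\delta$. If $\delta^2\ge\varepsilon/(\eta^2\phi_\eta)$, the central limit theorem therefore yields
$$\liminf q_\delta\ge(1-\eta)\phi_\eta\eta\delta.\tag{4}$$
Jensen's inequality, (3) and Step 3 give $q_\delta(1-b)^{R_\delta}\le C_3(\varepsilon/\delta)^{1-\eta}+o(1)$. Taking logarithms, and using $-\sqrt d\ln(1-b)\to\beta$, we obtain
$$\liminf\frac{\beta R_\delta}{\sqrt d}\ \ge\ (1-\eta)\lambda-2\ln\frac1\delta-C_4.$$
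Choose $C_4\ge\ln(1/(\eta^2\phi_\eta))$. Then the condition for (4) holds whenever the right side is positive. Consequently, for every $\delta\in(0,\eta]$,
$$\liminf\frac{\mathbb E[R\,\mathbf 1_{y\in E_\delta}]}{\sqrt d}\ \ge\ \eta c_\eta\Big((1-\eta)\lambda-2\ln\frac1\delta-C_4\Big)^+,\tag{5}$$
where
$$c_\eta=\frac{(1-\eta)\phi_\eta(\mu-\eta)}{(1+3\eta)\sigma}.$$

*Step 5: Adding the scales.* For $\delta_l=\eta(1+\eta)^{-l}$, $l=0,1,\dots$, the sets $E_{\delta_l}$ are disjoint. Put $A=(1-\eta)\lambda-2\ln(1/\eta)-C_4$. Summing (5) over the finitely many scales at which its right side is positive gives
$$c\kappa\ \ge\ \eta c_\eta\sum_{l\ge0}(A-2\eta l)^+\ \ge\ \frac{c_\eta}4(A^+)^2.$$
As $\eta\to0$ we have $c_\eta\to c$. Fix $\eta$ so small that $c_\eta(1-\eta)^2(2+\gamma)^2>4c$. Since $\lambda=(2+\gamma)\sqrt\kappa$, the last display then fails for all $\kappa$ above a threshold that depends only on $G$, $\alpha$ and $\gamma$. ∎

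### A.4 Proof of Theorem 1: the soft-cutoff mechanism

The stopping rule ensures that the capacity is respected and that, under truthful reporting, exactly $m$ objects are assigned.

*Step 1: Incentives.* We claim that
$$\ln P(z')-\ln P(z)\le\rho(z')(z'-z)\quad\text{for all }z<z'.\tag{6}$$
If $z'\le\zeta$, this holds because $\ln P$ has the increasing derivative $\rho$ below $\zeta$. If $z\ge\zeta$, it is trivial. Otherwise write $z=\zeta-u$ and $z'=\zeta+\delta$. Then
$$\ln\Big(1+\frac uh\Big)\le\ln\Big(1+\frac\delta h\Big)+\frac u{h+\delta}\le\frac{\delta+u}{\delta}\ln\Big(1+\frac\delta h\Big),$$
which proves (6).

Whether an agent is screened does not depend on his report. Suppose he is screened, has total $t$, and reports a file with total $t'$. If $t'\le t$, he wins with probability at most $P(z')\le P(z)$. If $t'>t$, his truthful entries add up to at most $t$, so he passes each draw with probability at most $t/t'\le e^{-(t'-t)/t'}$. He then wins with probability at most $P(z')e^{-\rho(z')(z'-z)}\le P(z)$. Truthful reporting is thus dominant.

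*Step 2: Estimates as $h\to0$.* We have $\zeta\ge z_\alpha$ and
$$\Phi(\zeta)-\Phi(z_\alpha)=\int_0^\infty(1+u/h)^{-2}\phi(\zeta-u)\,\mathrm du\le h.$$
Hence $\zeta-z_\alpha=O(h)$. Since $\mathbb EP(Z_\infty)=\alpha$,
$$\begin{aligned}\phi(z_\alpha)-\mathbb E[Z_\infty P(Z_\infty)]&=\mathbb E\big[|Z_\infty-z_\alpha|\cdot|P(Z_\infty)-\mathbf 1_{Z_\infty>z_\alpha}|\big]\\
&\le(\zeta-z_\alpha)^2+h^2\int_0^\infty\frac{\phi(z_\alpha-u)}{h+u}\,\mathrm du=O\big(h^2\ln(1/h)\big).\end{aligned}\tag{7}$$

Next consider $\mathbb E[P(Z_\infty)\rho(Z_\infty)]$. Below $\zeta$ we have $P\rho=P'$, so this region contributes at most one. For any fixed $\eta>0$, the region above $\zeta+\eta$ contributes $O(\ln(1/h))$. Moreover, $\int_0^\eta2\ln(1+\delta/h)\,\mathrm d\delta/\delta\sim\ln^2(1/h)$. Since $\phi$ is continuous and $\eta$ is arbitrary,
$$\mathbb E[P(Z_\infty)\rho(Z_\infty)]\sim\phi(z_\alpha)\ln^2(1/h).\tag{8}$$

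*Step 3: Almost everyone is screened.* Choose $h$ by $\ln(1/h)=(1-\gamma/4)\sqrt\kappa$, and hold it fixed as $n,d\to\infty$. A screened agent uses $O(\sqrt d)$ checks. His expected number of draws, divided by $\sqrt d$, converges to $(\mu/\sigma)\mathbb E[P(Z_\infty)\rho(Z_\infty)]$. By (8), this is below $c\kappa$ when $\kappa$ is large. His acceptance probability converges to $\alpha$.

Fix $\eta>0$ and imagine screening the first $\lfloor(1-\eta)n\rfloor$ agents without stopping. By Chebyshev's inequality, with probability tending to one they produce fewer than $m$ acceptances, fewer than $n-m$ rejections, and at most $(1-\eta/2)K$ draws. For large $n$, the stopping rule is not triggered on this event. The expected number of screened agents is therefore $(1-o(1))n$.

Whether an agent is screened is independent of his file. Each screened agent contributes $\sigma\sqrt d\,\mathbb E[ZP(Z)]$ to the gain in expectation, and each unscreened agent contributes zero. Because $\mathbb EZ^2=1$, the central limit theorem gives $\mathbb E[ZP(Z)]\to\mathbb E[Z_\infty P(Z_\infty)]$. By Lemma 2 and (7), the limiting share lost is $O(\sqrt\kappa\,e^{-(2-\gamma/2)\sqrt\kappa})$. For large $\kappa$ this is strictly below $e^{-(2-\gamma)\sqrt\kappa}$. ∎

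### A.5 Proof of Theorem 2

Put $a=K/(md)\in(0,1]$. For a tilt $v$, define $g(v)=\operatorname{Cov}(X,v(X))$ and $H(v)=\mathbb E[v(X)\ln v(X)]$. Fix $\eta\in(0,1/16)$, and set $s=\eta(1-\mu)/2$ and $B=1/G([1-s,1])$.

**Lemma 3.** *There is a tilt $v\le B$ with $d\,H(1-a+av)\le L$ and $Kg(v)\ge(1-2\eta)\overline W$.*

*Proof.* For $\theta\ge0$, let $w_\theta(x)=\max\{1-a,c_\theta e^{\theta x}\}$, where $c_\theta>0$ makes the mean equal to one. The mean is continuous in $(c,\theta)$, and it is strictly increasing in $c$ once it exceeds $1-a$. So $c_\theta$ is unique and continuous. Hence $H(w_\theta)$ is continuous, and it vanishes at $\theta=0$. Let $v_\theta=(w_\theta-1+a)/a$, which is a tilt.

Suppose first that $dH(w_\theta)<L$ for all $\theta$. The function $e^{-\theta x}v_\theta(x)$ is nondecreasing. For every small $u>0$, we therefore have $v_\theta\le e^{-\theta u}/G([1-u,1])$ on $[0,1-2u]$. As $\theta\to\infty$, it follows that $Kg(v_\theta)\to K(1-\mu)=KD(1)\ge\overline W$.

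Otherwise, $dH(w_\theta)=L$ for some $\theta>0$. Write $w_\theta(X)=c_\theta e^{\theta Y}$, where $Y=\max\{X,\tau\}$ and $w_\theta=1-a$ on $[0,\tau)$. Then $\mathbb Ee^{\theta Y}=1/c_\theta$ and $L=d\ln c_\theta+d\theta\,\mathbb E[Yw_\theta]$. Inequality (1) gives $W^{FB}_\tau\le md\,\mathbb E[Y(w_\theta-1)]$. Since $X=Y-(\tau-X)^+$,
$$Kg(v_\theta)=md\,\mathbb E[X(w_\theta-1)]=md\,\mathbb E[Y(w_\theta-1)]+KD(\tau)\ge\overline W.$$

In both cases, some $v_\theta$ satisfies the entropy constraint and $Kg(v_\theta)\ge(1-\eta)\overline W$. Let $v$ be obtained by replacing $v_\theta$ on $[1-s,1]$ with its conditional mean there. Then $v$ is a tilt bounded by $B$, and the entropy constraint is preserved by Jensen's inequality.

To bound the change in $g$, let $f=(v_\theta-v_\theta(1-s))^+$. Averaging moves mass $\mathbb Ef$ by at most $s$, so $g(v_\theta)-g(v)\le s\,\mathbb Ef$. Since $v_\theta-f$ is nondecreasing,
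$$g(v_\theta)\ge\operatorname{Cov}(X,f(X))\ge(1-s-\mu)\mathbb Ef.$$
Thus $g(v)\ge(1-\eta)g(v_\theta)$. ∎

Now consider one group, with $N+1=\lfloor n/m\rfloor$ agents. Let $Q(y)$ be the total weight of an agent's tickets when he reports $y$. Let $S$ be the total weight of the other $N$ agents' tickets.

*Incentives.* Suppose an agent with file $x$ reports $y$. His tickets that contain no false entry have total weight $Q^\circ\le\min\{Q(x),Q(y)\}$. If $S>0$, he wins with probability
$$\frac{Q^\circ}{Q(y)+S}\le\frac{Q^\circ}{Q^\circ+S}\le\frac{Q(x)}{Q(x)+S}.$$
If $S=0<Q(x)$, the truth wins for sure. If $S=Q(x)=0$, the truth wins with probability $1/(N+1)$, and no report does better. Truthful reporting is thus dominant.

*Gain.* For each $j$, write $Q(x)=Q^0_j+v(x_j)Q^1_j$, where $Q_j^0$ and $Q_j^1$ are nonnegative and do not depend on $x_j$. Let $M_j=Q_j^0+BQ_j^1$.

**Lemma 4.** *Suppose $1-\eta\le\mathbb EQ\le1$ and $\mathbb E[Q\mathbf 1_{Q>T}]\le\eta^2$ for some $0<T\le\eta^3N$. Then the group's gain is at least*
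$$(1-11\eta)\,g(v)\sum_j\mathbb E\big[Q_j^1\mathbf 1_{M_j\le T}\big].$$

*Proof.* The gain is $(N+1)\sum_j\mathbb E[(x_j-\mu)p]$, where $x$ is one agent's file and $p$ is his winning probability given all files. Condition on everything except $x_j$. If $S=0$, then $p$ is nondecreasing in $x_j$, so the conditional covariance is nonnegative. If $S>0$, two values $x_j$ and $x_j'$ give
$$p-p'=\frac{(v(x_j)-v(x_j'))\,Q_j^1S}{(Q+S)(Q'+S)}.$$
For independent copies, the covariance of $x_j$ and $p$ is $\frac12\mathbb E[(x_j-x'_j)(p-p')]$. Since $v$ is nondecreasing, it is at least $g(v)Q_j^1S/(M_j+S)^2$.

Split $S$ into its terms of size at most $T$ and its terms above $T$. The first part has mean in $[(1-2\eta)N,N]$ and variance at most $NT\le\eta^3N^2$. The second part has mean at most $\eta^2N$. By the inequalities of Chebyshev and Markov,
$$\Pr\big((1-3\eta)N\le S\le(1+2\eta)N\big)\ge1-2\eta.$$
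On this event, $M_j\le T$ implies $(N+1)S/(M_j+S)^2\ge1-9\eta$. The claim follows because $S$ is independent of $(Q^1_j,M_j)$. ∎

It remains to choose the weights $\pi$. Use the tilt from Lemma 3, and let $a'=(1-\eta)a$. By Chebyshev's inequality, there is $r_0$, depending only on $\eta$, such that $ad>r_0$ implies
$$\Pr\big(\operatorname{Bin}(d,a')\ge\lfloor ad\rfloor\big)\le\eta.\tag{9}$$

*Case 1: $K/m\le r_0$.* Divide all $K$ checks among the groups as evenly as possible. A group with $r$ checks has $r\le d$ and puts weight one on the single set $J=\{1,\dots,r\}$. Then $\mathbb EQ=1$ and $\sum_j\mathbb EQ_j^1=r$. Both $Q$ and $M_j$ are at most $T=B^{r_0+1}$. For large $N$, Lemma 4 gives a total gain of at least $(1-11\eta)Kg(v)$.

*Case 2: $K/m>r_0$.* Give each group $r=\lfloor ad\rfloor$ checks, and set $\pi(J)=(a')^{|J|}(1-a')^{d-|J|}$ for $|J|\le r$. By (9), $1-\eta\le\mathbb EQ\le1$ and $\mathbb EQ_j^1\ge(1-\eta)a'$.

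Let $w=1-a'+a'v$, $V=\prod_lw(x_l)$ and $V_j=\prod_{l\ne j}w(x_l)$. Expanding the products shows that
$$Q\le V,\qquad Q^1_j\le a'V_j,\qquad M_j\le BV_j.$$
By convexity of $H$, we have $dH(w)\le(1-\eta)L$. The ratio $u\ln^2u/(u\ln u-u+1)$ extends continuously to $[0,B]$, so it is bounded there by a constant $C_B$. Hence $\mathbb E[w\ln^2w]\le C_BH(w)$.

Under the law with density $V$, the variable $\ln V$ therefore has mean at most $(1-\eta)L$ and variance at most $C_BL$. Take $T=Be^{(1-\eta/2)L}$. Chebyshev's inequality gives
$$\mathbb E[V\mathbf 1_{BV>T}]\le\frac{4C_B}{\eta^2L},$$
and the same bound holds for $V_j$. For large $L$, this bound is at most $\eta^2$, and $T\le\eta^3N$. So Lemma 4 applies, with
$$\sum_j\mathbb E\big[Q_j^1\mathbf 1_{M_j\le T}\big]\ge(1-2\eta)a'd\ge(1-3\eta)K/m.$$

In both cases the total gain is at least $(1-14\eta)Kg(v)\ge(1-16\eta)\overline W$. The required size of $n/m$ depends only on $\eta$ and $G$. Taking $\eta\le\varepsilon/16$ proves the theorem. ∎

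### A.6 Proof of Corollary 1

By Proposition 2 and Theorem 2, $W/\overline W\to1$. The formula then follows from Lemma 2 and the definition of $K^*$. Its value at $\tau=0$ is one.

Write $\max\{X,\tau\}=X+(\tau-X)^+$. The Cauchy–Schwarz inequality gives
$$\sigma\sigma_\tau\ge\sigma^2+\mathbb E[(X-\mu)(\tau-X)^+]\ge\sigma^2-\mu D(\tau).$$
The minimum is therefore one when $\kappa\ge1$.

Conversely, expanding the variance gives $\sigma_\tau^2\le\sigma^2-(2\mu-3\tau)D(\tau)$. Hence
$$\frac{\sigma_\tau}\sigma\le1-\frac{(\mu-3\tau/2)D(\tau)}{\sigma^2}.$$
We have $D(\tau)>0$ for every $\tau>0$, because $0$ lies in the support of $G$. If $\kappa<1$, a small positive $\tau$ thus yields a value below one. ∎
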